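# Trading Survey Size for Trusted Samples: An Exponential Law for Testing Survey Credibility through Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey is credible for regression if its regression function is close to that of the population. Basu et al. showed that credibility can be tested with a dimension-free number of trusted samples, provided that the survey is large enough to fit the model and has the same noise variance as the population. We determine what happens when these provisos are dropped.

Consider kernel regression with $K(x,x)\le r^2$, tolerance $\epsilon$, and a common covariate distribution that is arbitrary and unknown. In the worst case, a survey of size $m$ can be tested with $n\le m$ trusted samples if and only if
$$n\ \gtrsim\ n_0\,\exp\!\big(\Theta(r^2/(\epsilon m))\big).$$
Here $n_0=\min(\epsilon^{-2},r\epsilon^{-3/2})$ if the noise variances agree, and $n_0=r\epsilon^{-3/2}$ for unrelated heteroskedastic noise. With equal variances, the law extends to bounded covariate shift. The upper bounds come from a new regression estimator that simulates knowledge of the covariate distribution, at an exponential price and with no assumption on that distribution. The lower bounds show that this price is unavoidable.

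## 1 Introduction

Large surveys are often collected under constraints that bias them, and carefully drawn population samples are expensive. It is therefore natural to audit a survey with a small trusted sample. Basu, Chakraborty, Chanda, Das, Ghosh and Ray [1] proposed to audit only what the downstream analysis uses. For regression, they compare the two regression functions through the *Functional Distance of Distributions* (FDD).

Their tester, SurVerify, fits a model to the survey and compares its losses on the two samples. It needs $O(\epsilon^{-2})$ trusted samples in any dimension. This guarantee rests on two conditions. The survey must be large enough to learn the model, which means $m\gtrsim r^2/\epsilon^2$ for kernel regression and $m\gtrsim d/\epsilon^2$ for ridge regression. The survey and the population must also have the same noise variance. Both can fail when covariates are numerous, and heteroskedastic noise is left open in [1]. We ask:

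> *For a survey of any given size, how many trusted samples are needed to test its credibility, with or without a shared noise variance?*

**Problem Formulation.** Let $P$ be the population distribution and $Q$ the survey distribution of a pair $(x,y)$. Let $f_P(x)=\mathbb E_P[y\mid x]$ and $f_Q(x)=\mathbb E_Q[y\mid x]$. The squared FDD is
$$\Delta=\mathbb E_{x\sim P_X}\big(f_P(x)-f_Q(x)\big)^2 .$$
An *$(m,n)$-tester* receives $m$ independent samples from $Q$ and $n\ge1$ independent samples from $P$. With probability at least $3/4$, it must accept if $\Delta\le\epsilon$ and reject if $\Delta>5\epsilon$. These are the thresholds of [1].

**Related Works.** Trade-offs between two sample sizes are known for closeness testing of discrete distributions [2] and for likelihood-free testing [3]. Those trade-offs are polynomial.

The closest work on regression concerns the explained variance $\mathbb Ef_P^2$. With known covariance, order $\sqrt d$ samples suffice to estimate it [4, 5]. Kong and Valiant [6] handle unknown covariance by polynomial approximation. They assume that the covariates are a linear image of independent coordinates with bounded fourth moments. Wang and Xu [7] estimate the signal captured by ridge regression when the spectrum is known. Recent results on noise variance estimation [8, 9] concern Hölder classes and designs with a density. We allow every bounded kernel and every design.

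On discrete domains, $n$ samples can do the work of $n\log n$ for many functionals [10, 11, 12, 13, 14]. Zeng et al. [15] prove a lower bound of this kind for treatment effects with discrete covariates. Our lower bounds use the moment-matching method of this literature.

Our estimator builds on the primal–dual iteration of Chambolle and Pock [16], with the energy function of He and Yuan [17]. Multiplying residuals from two independent fits is a device of Newey and Robins [18].

**Our Results.** We use three assumptions. The first holds throughout.

**Assumption 1 (Bounded Kernel Model).** The response satisfies $|y|\le1$. Both $f_P$ and $f_Q$ lie in the unit ball of the reproducing kernel Hilbert space (RKHS) of a known kernel with $K(x,x)\le r^2$.

This is the Kernel class of [1]. Its Ridge class, $\|\theta\|_2\le1$ with $\|x\|_\infty\le1$, is the linear kernel with $r^2=d$.

**Assumption 2 (Overlap).** For a known $\Gamma\ge1$, we have $dP_X/dQ_X\le\Gamma$.

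The case $\Gamma=1$ means that the covariate distributions agree. Some overlap is needed, since otherwise the survey does not determine $f_Q$ on the support of $P_X$.

**Assumption 3 (Shared Variance).** $\mathbb E_P(y-f_P(x))^2=\mathbb E_Q(y-f_Q(x))^2$.

Our contributions are as follows.

1. **The complete trade-off.** For $\Gamma=1$, we characterize all feasible pairs $(m,n)$, with and without Assumption 3. The upper and lower bounds differ only by absolute constants in the prefactor and the exponent (Theorems 2 and 3). Under Assumption 3, we also determine how the exponent depends on $\Gamma$.

2. **Regression beyond the sample size.** Using $m$ covariates, we attain the bias bound of population ridge regression with penalty $1/N$, even for $N\gg m$. The fluctuations exceed those for a known covariate distribution by a factor $e^{O(N/m)}$ (Theorem 1).

| Setting ($\Gamma=1$) | Survey size $m$ | Trusted samples $n$ |
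|---|---|---|
| SurVerify [1], shared variance | $r^2/\epsilon^2$ | $\epsilon^{-2}$ suffice |
| This paper, shared variance | any $m\ge n$ | $\min(\epsilon^{-2},r\epsilon^{-3/2})\,e^{\Theta(r^2/(\epsilon m))}$, tight |
| This paper, unrelated noise | any $m\ge n$ | $r\epsilon^{-3/2}\,e^{\Theta(r^2/(\epsilon m))}$, tight |

When $\Gamma=1$ the problem is symmetric, so the case $m<n$ follows by exchanging the samples.

**Organization of the paper.** Section 2 fixes notation. Section 3 presents the estimator. Section 4 gives the tester and the lower bounds. All proofs are in the Appendix.

## 2 Preliminaries: Kernels and Second-Moment Operators

For the upper bounds we rescale the kernel so that $K(x,x)\le1$. The regression functions then have norm at most $r$ in the RKHS $H$. We take $K$ measurable and $H$ separable, and write $K_x=K(x,\cdot)$.

Given a covariate distribution $\mu$, let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Let $S:H\to L^2(\mu)$ be the inclusion, so that $S^*\phi=\int\phi(x)K_x\,d\mu(x)$. The operator $\Sigma=S^*S$ has trace at most $1$.

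For a random function $\phi\in L^2(\mu)$, write $\mathcal C(\phi)=\mathbb E[\phi\otimes\phi]$. If $\phi'$ is an independent copy and $v$ is fixed, then
$$\operatorname{tr}\mathcal C(\phi)=\mathbb E\|\phi\|_2^2,\qquad \mathbb E\langle\phi,\phi'\rangle^2=\|\mathcal C(\phi)\|_{\rm HS}^2,\qquad \mathbb E\langle v,\phi\rangle^2\le\|\mathcal C(\phi)\|_{\rm HS}\|v\|_2^2 .$$
So an error can be large in $L^2$ and still be harmless in inner products, provided that its Hilbert–Schmidt norm is small.

We use Rosenthal's inequality [19, Theorem 2.12]. There is an absolute constant $C_0$ such that all martingale differences $D_j$ satisfy
$$\mathbb E\Big(\sum_jD_j\Big)^4\le C_0\Big[\mathbb E\Big(\sum_j\mathbb E[D_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum_j\mathbb ED_j^4\Big].\tag{1}$$
The letters $c$ and $C$ denote positive absolute constants.

## 3 DampedFit: Regression Beyond the Sample Size

Suppose that $\mu$ were known. From $n$ labeled samples we could form $\hat g=\frac1n\sum_j y_jK_{x_j}$ and return $(\Sigma+1/N)^{-1}\hat g$. Its squared bias is at most $r^2/N$. Its covariance has trace at most $N/n$ and Hilbert–Schmidt norm at most $\sqrt N/n$. The next algorithm imitates this estimator when $\mu$ is seen only through $m$ samples. The absolute constant $\beta\ge4$ is fixed in Lemma 6.

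> **Algorithm 1: DampedFit**
>
> *Input:* $3n$ labeled samples, $m$ further covariates $x_1,\dots,x_m$, and parameters $r,N$.
>
> 1. Set $h=\sqrt N/m$, $\ V=1+N/n$, and $\rho_i=\dfrac{r^2}{mN^2V^2}\,e^{-\beta h^2i}$.
> 2. For $k=1,2,3$, let $\hat g^k$ be the average of $yK_x$ over the $k$-th block of $n$ labeled samples. Set $\theta_0^k=\Psi_0^k=0$.
> 3. For $i=1,\dots,m$, perform the following steps for all three values of $k$.
>    - (a) $\theta_i^k=\theta_{i-1}^k+h\big[(i-1)h\,\hat g^k-\Psi_{i-1}^k(x_i)K_{x_i}\big]$.
>    - (b) $\widetilde\Psi_i^k=\Psi_{i-1}^k+h(2\theta_i^k-\theta_{i-1}^k)$.
>    - (c) Define $M_i$ pointwise by $M_i+\rho_iM_i^3=\operatorname{median}(\widetilde\Psi_i^1,\widetilde\Psi_i^2,\widetilde\Psi_i^3)$.
>    - (d) $\Psi_i^k=\widetilde\Psi_i^k-\rho_iM_i^3$.
> 4. Return $\hat f=Z^{-1}\sum_{i=1}^m\Psi_i^1$, where $Z=hm(m+1)/2$.

A function is evaluated at a point by replaying the recursion there. For $n\le m$, fitting takes $O(m^2)$ kernel evaluations and scalar operations, and each prediction takes $O(m)$.

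**Theorem 1 (Price of an Unknown Covariate Distribution).** *Let $K(x,x)\le1$ and $|y|\le1$, and suppose that $f=\mathbb E[y\mid x]$ has $\|f\|_H\le r$. Let $n\le m$, $\ 0<N\le m^2/\beta$ and $t=N/m$. For every covariate distribution, the output of DampedFit satisfies*

1. $\|\mathcal C(\hat f-f)\|_{\rm HS}\le C\big(r^2/N+e^{Ct}\sqrt N/n\big)$,
2. $\mathbb E\|\hat f-f\|_2^2\le C\big(r^2/N+e^{Ct}N/n\big)$,
3. $\|\mathbb E\hat f^2\|_2\le Ce^{Ct}(1+N/n)$.

Here is the idea. Without steps (c) and (d), the mean of $\hat f$ is a polynomial in $\Sigma$ applied to $f$, and it has the desired bias. The obstacle is that the sampling noise depends on fourth moments of the iterates. For a general design, a polynomial in $\Sigma$ can turn a bounded function into one that is huge on rare covariates.

Cubic damping controls these fourth moments, but it also converts noise into bias. We let its strength decay geometrically. The energy that noise injects at later steps is then paid for by the energy dissipated at earlier steps. The median of three runs keeps the damping from acting on spikes caused by individual labels.

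## 4 CrossVerify: Testing Credibility with a Survey of Any Size

### 4.1 Algorithm Design

Under shared variance, we keep the loss comparison of SurVerify and replace the squared residual by a product of residuals from two independent fits. Without shared variance, we fit the difference $f_P-f_Q$ and measure its correlation with fresh labels. Below, $A$ is a large absolute constant.

> **Algorithm 2: CrossVerify**
>
> Set $N=A\Gamma r^2/\epsilon$ and compute $\hat\Delta$ in one of two modes. Accept if and only if $\hat\Delta\le3\epsilon$.
>
> *Mode (a): shared variance.*
> 1. Split the survey into nine blocks of size $m'=\lfloor m/9\rfloor$.
> 2. Run DampedFit twice on disjoint data to obtain $\hat f_1,\hat f_2$. Each run uses three labeled blocks and one block of covariates.
> 3. Put $\ell(x,y)=(y-\hat f_1(x))(y-\hat f_2(x))$. Let $\hat\Delta$ be the mean of $\ell$ on the trusted sample minus its mean on the ninth block.
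>
> *Mode (b): unrelated noise, $\Gamma=1$.*
> 1. Let $n'=\lfloor n/8\rfloor$ and build $4n'$ labeled samples. For each, toss a fair coin and take either a fresh trusted pair $(x,y)$ or a fresh survey pair with its label negated.
> 2. Run DampedFit on $3n'$ of them and $\lfloor m/2\rfloor$ unused survey covariates to obtain $\hat f$.
> 3. Let $\hat\Delta$ be the mean of $4y\hat f(x)$ on the remaining $n'$.

### 4.2 Theoretical Analysis: Correctness and Sufficient Sample Sizes

**Theorem 2 (Correctness of CrossVerify).** *Let Assumptions 1 and 2 hold, with $r\ge1$, $\ 0<\epsilon\le1$ and $m\ge\Gamma n$. Suppose that either*

*(a) Assumption 3 holds and $\ n\ge C\,\Gamma\epsilon^{-2}\exp\big(C\Gamma r^2/(\epsilon m)\big)$, or*

*(b) $\Gamma=1$ and $\ n\ge C\,r\epsilon^{-3/2}\exp\big(Cr^2/(\epsilon m)\big)$.*

*Then the corresponding mode satisfies $\mathbb E(\hat\Delta-\Delta)^2\le\epsilon(\Delta+\epsilon)/10$, and CrossVerify is an $(m,n)$-tester.*

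A majority vote reduces the error probability to $\delta$, at the cost of a factor $O(\log(1/\delta))$ in both sample sizes.

### 4.3 Lower Bound on Sample Complexity: The Exponential Is Necessary

**Theorem 3 (Matching Lower Bounds).** *Let $r\ge1$, $\ 0<\epsilon\le1/400$ and $m\ge\Gamma n$. Take $K(x,x')=r^2\mathbf 1[x=x']$ on a sufficiently large finite set.*

*(a) Every $(m,n)$-tester under Assumptions 1–3 has*
$$n\ge c\,\min(\epsilon^{-2},r\epsilon^{-3/2})\,\exp\big(c\Gamma r^2/(\epsilon m)\big).$$
*This holds even if both conditional noise variances are known to equal $1/2$ at every $x$.*

*(b) For $\Gamma=1$, every $(m,n)$-tester under Assumptions 1 and 2 has*
$$n\ge c\,r\epsilon^{-3/2}\exp\big(cr^2/(\epsilon m)\big).$$

**Corollary 4 (Ridge Regression).** *For the Ridge class, let $d\ge100$, $\ \epsilon\le1/400$, $\ \Gamma=1$ and $m\ge n$, and let Assumption 3 hold. A tester exists if $n\ge C\epsilon^{-2}e^{Cd/(\epsilon m)}$, and none exists if $n<c\,\epsilon^{-1}e^{cd/(\epsilon m)}$.*

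**Discussions.** Take $\Gamma=1$ and $r^2\epsilon\ge1$.

1. *The survey size for dimension-agnostic testing.* Under shared variance, $O(\epsilon^{-2})$ trusted samples suffice exactly when $m=\Omega(r^2/\epsilon)$. Learning either regression function to squared error $\epsilon$ needs order $r^2/\epsilon^2$ samples, by Assouad's lemma on the cube in Appendix C. So credibility can be tested when neither sample can reconstruct the model.

2. *Below that size.* Fix $\epsilon$ and consider ridge regression with shared variance. A survey of size $d/\log\log d$ needs $(\log d)^{\Theta(1)}$ trusted samples. A survey of size $d/\sqrt{\log d}$ needs $\exp(\Theta(\sqrt{\log d}))$.

3. *The value of shared variance.* Assumption 3 changes the prefactor from $r\epsilon^{-3/2}$ to $\epsilon^{-2}$ and leaves the order of the exponent unchanged. Without it, no survey size permits dimension-agnostic testing. For $m=n$ it gives no advantage in order: both problems need $\Theta\big(r^2/(\epsilon\log(2+r^2\epsilon))\big)$ samples.

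## 5 Discussions, Limitations, and Future Works

We have characterized the sample sizes at which the credibility of a survey can be tested through kernel regression. A shortage of survey data can be offset by trusted data, but only at an exponential rate.

Our constants are not optimized, and we report no experiments. The lower bounds are worst-case over kernels and designs. For the Ridge class the exponent is tight, but the prefactors differ by a factor $1/\epsilon$. Under covariate shift, we do not know whether the prefactor $\Gamma$ in Theorem 2(a) is needed, and we have not determined the trade-off for unrelated noise. Misspecified models and the Lasso class are not treated here.

# Appendix

## A Price of an Unknown Covariate Distribution: Proof of Theorem 1

We have $hm=\sqrt N$, $\ h^2m=t$, $\ \kappa:=\beta h^2\le1$, $\ h\le1/2$ and $m/Z\le2/\sqrt N$. For a sequence $F=(F_i)$ of random functions, define
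$$\bar F=\frac1Z\sum_{i=1}^mF_i,\qquad \|F\|_\rho=\Big(\sum_{i=1}^m\rho_i\,\mathbb E\|F_i\|_4^4\Big)^{1/4}.$$
The second expression is a weighted $L^4$ norm.

### A.1 The Deterministic Recursion

**Lemma 5 (Energy Inequality; cf. [16, 17]).** *Let $B$ be an operator between Hilbert spaces with $\|B\|\le1$, and put*
$$J(u,e)=\|u\|^2+\|e\|^2-2h\langle Bu,e\rangle\ \ge\ \tfrac12(\|u\|^2+\|e\|^2).$$
*If $u'=u-hB^*e$ and $e'=e+hB(2u'-u)-\gamma$, then $J(u',e')\le J(u,e)-2\langle\gamma,e'\rangle$.*

*Proof.* Write $z=(u,e)$ and $z'=(u',e')$. Let $\langle\cdot,\cdot\rangle_J$ be the inner product associated with $J$. The updates give
$$(u'-u)-hB^*(e'-e)=-hB^*e',\qquad (e'-e)-hB(u'-u)=hBu'-\gamma .$$
Pair the first identity with $u'$ and the second with $e'$, and add. This gives $\langle z',z'-z\rangle_J=-\langle\gamma,e'\rangle$. Finally, $J(z')-J(z)=2\langle z',z'-z\rangle_J-J(z'-z)$. ∎

Define polynomials in $s\in[0,1]$ by $\alpha_0=1$, $\ p_0=2h$ and
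$$\alpha_l=\alpha_{l-1}-hs\,p_{l-1},\qquad p_l=p_{l-1}+h(2\alpha_l-\alpha_{l-1}).$$
Let $R_l=p_0+\dots+p_l$. Consider the recursion in $H$, started at zero,
$$\zeta_i=\zeta_{i-1}-h\Sigma\chi_{i-1}+hv_i,\qquad\chi_i=\chi_{i-1}+h(2\zeta_i-\zeta_{i-1}).\tag{2}$$
By linearity, its solution is $\chi_i=h\sum_{j\le i}p_{i-j}(\Sigma)v_j$.

Apply Lemma 5 with $B=\sqrt s$ to $(\alpha_l,\sqrt s\,p_l)$. The initial energy is $1$, so $\alpha_l^2+sp_l^2\le2$. Also $hsR_l=\alpha_0-\alpha_{l+1}$. Therefore
$$|p_l|\le5h(l+1),\qquad sp_l^2\le2,\qquad\sqrt s\,|R_l|\le\sqrt2\,(l+1),\qquad s|R_l|\le3/h.\tag{3}$$

### A.2 Noise from the Covariates

Let $G$ be a centered Gaussian vector in $H$ with covariance $\Sigma/n$, independent of the data. It is used only in the analysis. Let $\mathcal F_i$ be generated by $\hat g^1,\hat g^2,\hat g^3,G$ and $x_1,\dots,x_i$.

Let $F$ be an adapted sequence of bounded functions with $F_0=0$ and $\|F\|_\rho<\infty$. Define
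$$\omega_j(F)=S^*F_{j-1}-F_{j-1}(x_j)K_{x_j},\qquad \mathcal N_i(F)=h\sum_{j\le i}p_{i-j}(\Sigma)\,\omega_j(F).$$
The vectors $\omega_j(F)$ are martingale differences.

**Lemma 6 (Sampling Noise Is a Contraction).** *For a sufficiently large absolute constant $\beta$, we have $\|\mathcal N(F)\|_\rho\le\frac14\|F\|_\rho$. Moreover, with $w=(\frac1m\sum_{i=1}^m\mathbb E\|F_i\|_4^4)^{1/2}$,*
$$\operatorname{tr}\mathcal C\big(\overline{\mathcal N(F)}\big)\le\frac{8tw}N,\qquad\big\|\mathcal C\big(\overline{\mathcal N(F)}\big)\big\|_{\rm HS}\le\frac{17hw}N .$$

*Proof.* Put $W_j=\mathbb E\|F_{j-1}\|_4^4$ and $k_l(x,x')=\langle K_x,p_l(\Sigma)K_{x'}\rangle$. The kernel $k_l$ is symmetric, and (3) gives
$$|k_l|\le5h(l+1),\qquad\int k_l(x,\cdot)^2d\mu=\langle K_x,\Sigma\,p_l(\Sigma)^2K_x\rangle\le2 .$$

*Step 1: Fourth moments.* Fix $i$. Then $\mathcal N_i(F)(x)=\sum_{j\le i}D_j(x)$, where $D_j(x)$ is the conditionally centered version of $-hF_{j-1}(x_j)k_{i-j}(x,x_j)$. Its conditional variance is at most $h^2v_j(x)$, where
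$$v_j(x)=\int F_{j-1}^2\,k_{i-j}(x,\cdot)^2d\mu .$$
By Cauchy–Schwarz, $v_j(x)^2\le2\int F_{j-1}^4k_{i-j}(x,\cdot)^2d\mu$. Integrating over $x$ gives $\mathbb E\|v_j\|_2^2\le4W_j$. The two bounds on $k_l$ also give
$$\mathbb E\|D_j\|_4^4\le16h^4\cdot25h^2(i-j+1)^2\cdot2W_j .$$
Apply (1) at each $x$, integrate, and use Minkowski's inequality:
$$\mathbb E\|\mathcal N_i(F)\|_4^4\le C_0\Big[4h^4\Big(\sum_{j\le i}W_j^{1/2}\Big)^2+800h^6\sum_{j\le i}(i-j+1)^2W_j\Big].$$

Multiply by $\rho_i=\rho_je^{-\kappa(i-j)}$ and sum over $i$. Since $\kappa\le1$,
$$\sum_{l\ge0}e^{-\kappa l/2}\le4/\kappa,\qquad\sum_{l\ge0}(l+1)^2e^{-\kappa l}\le16/\kappa^3 .$$
Using Young's convolution inequality for the first term, we obtain
$$\|\mathcal N(F)\|_\rho^4\le C_0\big(64\beta^{-2}+12800\beta^{-3}\big)\sum_j\rho_jW_j .$$
The weights decrease and $F_0=0$, so $\sum_j\rho_jW_j\le\|F\|_\rho^4$. Fix $\beta\ge4$ so that the factor in front is at most $4^{-4}$.

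*Step 2: Covariance of the average.* We have $\overline{\mathcal N(F)}=\frac hZ\sum_jR_{m-j}(\Sigma)\omega_j(F)$. Put $\gamma_{j,x}=SR_{m-j}(\Sigma)K_x$ and $\phi_j(x)=\mathbb EF_{j-1}(x)^2$. Martingale differences are uncorrelated, so
$$\mathcal C\big(\overline{\mathcal N(F)}\big)\preceq\frac{4h^2}{Nm^2}\sum_{j=1}^mT_j,\qquad T_j=\int\phi_j(x)\,\gamma_{j,x}\otimes\gamma_{j,x}\,d\mu(x).$$
By (3), $\|\gamma_{j,x}\|_2^2\le2m^2$. Hence $\operatorname{tr}T_j\le2m^2W_j^{1/2}$. Again by (3),
$$\int\langle\gamma_{j,x},\gamma_{j,x'}\rangle^2d\mu(x')\le\sup_ss^3R_{m-j}(s)^4\le18m^2/h^2 .$$
Together with $2\phi_j(x)\phi_j(x')\le\phi_j(x)^2+\phi_j(x')^2$, this gives $\|T_j\|_{\rm HS}^2\le18m^2h^{-2}W_j$. Both claims now follow from $\sum_jW_j^{1/2}\le mw$. ∎

### A.3 Noise from the Labels

For $v\in H$, let $\Lambda_i(v)$ be the function produced by steps (a) and (b) with $v$ in place of $\hat g^k$ and no damping. Given the covariates, $\Lambda_i$ is a bounded linear map on $H$. Set
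$$g=S^*f,\qquad\lambda_i^k=\Lambda_i(\hat g^k-g),\qquad L_i=\operatorname{median}(\lambda_i^1,\lambda_i^2,\lambda_i^3).$$
Since $|y|\le1$, the centered vector $\hat g^k-g$ has covariance at most $\Sigma/n$. Thus, conditionally on $x_1,\dots,x_m$:

$(\ast)$ Every bounded linear functional of $\lambda^k$ has second moment at most that of the same functional of $\Lambda(G)$.

**Lemma 7 (Median of the Label Noise).** $\ \|L\|_\rho\le\|\Lambda(G)\|_\rho\le2\sqrt r$.

*Proof.* The sequence $\Lambda(G)$ solves (2) with $v_j=(j-1)hG+\omega_j(\Lambda(G))$. Hence
$$\Lambda_i(G)=q_i(\Sigma)G+\mathcal N_i(\Lambda(G)),\qquad q_i=h^2\sum_{j\le i}(j-1)p_{i-j}=h^2\sum_{l=0}^{i-2}R_l.\tag{4}$$
By (3),
$$\sqrt s\,|q_i|\le N,\qquad s|q_i|\le3\sqrt N.\tag{5}$$
So $(q_i(\Sigma)G)(x)$ is Gaussian with variance at most $N^2/n\le NV$. The definition of $\rho_i$ then gives $\|q(\Sigma)G\|_\rho^4\le3r^2$.

The norm $\|\Lambda(G)\|_\rho$ is finite, because $\sup_x|\Lambda_i(G)(x)|$ is at most a deterministic multiple of $\|G\|_H$. Lemma 6 and (4) yield
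$$\|\Lambda(G)\|_\rho\le\tfrac43\,3^{1/4}\sqrt r\le2\sqrt r .$$

Among three real numbers, at least two are as large in absolute value as their median. Therefore $L_i^4\le\sum_{k<k'}(\lambda_i^k)^2(\lambda_i^{k'})^2$. The three sequences $\lambda^k$ are independent given the covariates, so $(\ast)$ gives
$$\mathbb EL_i(x)^4\le3\,\mathbb E\Big(\mathbb E\big[\Lambda_i(G)(x)^2\mid x_1,\dots,x_m\big]\Big)^2=\mathbb E\Lambda_i(G)(x)^4 .$$
The equality holds because $\Lambda_i(G)(x)$ is conditionally a centered Gaussian. ∎

### A.4 The Damping Pays for the Noise

Subtract the linear recursion for $\lambda^k$ from the $k$-th run. The damping term is the same in all three runs, so $\Psi_i:=\Psi_i^k-\lambda_i^k$ does not depend on $k$. With zero initial conditions, it satisfies
$$\theta_i=\theta_{i-1}+h\big[(i-1)h\,g-\Psi_{i-1}(x_i)K_{x_i}\big],\qquad\Psi_i=\Psi_{i-1}+h(2\theta_i-\theta_{i-1})-\rho_iM_i^3 .$$
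Steps (c) and (d) give $M_i=\operatorname{median}_k\Psi_i^k=\Psi_i+L_i$. The sequence $\Psi$ is adapted. By induction it is bounded by a deterministic constant, so $\|\Psi\|_\rho<\infty$.

Let $(\zeta_i,\chi_i)$ solve (2) with $v_j=\omega_j(\Psi)$, so that $\chi_i=\mathcal N_i(\Psi)$. Define
$$u_i=\theta_i-f-\zeta_i\in H,\qquad e_i=\Psi_i-ihf-\chi_i\in L^2(\mu),\qquad a_i=ihf+\chi_i+L_i .$$
Then $u_0=-f$, $\ e_0=0$ and $e_i=M_i-a_i$. Substitution gives
$$u_i=u_{i-1}-hS^*e_{i-1},\qquad e_i=e_{i-1}+hS(2u_i-u_{i-1})-\rho_iM_i^3 .$$
Convexity of the fourth power gives $-2M^3(M-a)\le\frac12(a^4-M^4)$. Apply Lemma 5 with $B=S$, sum over the steps, and take expectations. For every $i\le m$,
$$\tfrac12\mathbb E\|e_i\|_2^2+\tfrac12\sum_{j\le i}\rho_j\mathbb E\|M_j\|_4^4\ \le\ r^2+\tfrac12\|a\|_\rho^4.\tag{6}$$

Since $|f|\le1$ almost everywhere and $ih\le\sqrt N$, the sequence $(ihf)_i$ has $\rho$-norm at most $\sqrt r$. Lemmas 6 and 7 therefore give
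$$\|a\|_\rho\le3\sqrt r+\tfrac14\|\Psi\|_\rho .$$
Taking $i=m$ in (6) gives $\|M\|_\rho\le2\sqrt r+\|a\|_\rho$. Hence
$$\|\Psi\|_\rho\le\|M\|_\rho+\|L\|_\rho\le7\sqrt r+\tfrac14\|\Psi\|_\rho .$$
It follows that $\|\Psi\|_\rho\le10\sqrt r$ and $\|a\|_\rho\le6\sqrt r$. Returning to (6), we get $\mathbb E\|e_i\|_2^2\le Cr^2$ for all $i$. Therefore
$$\mathbb E\|\bar e\|_2^2\le Cr^2/N.\tag{7}$$

### A.5 Completing the Proof

The sequence $(ihf)_i$ has weighted average $f$, so
$$\hat f-f=\bar e+\overline{\mathcal N(\Psi)}+\bar\lambda^1 .$$
By $(\ast)$, $\ \mathcal C(\bar\lambda^1)\preceq\mathcal C(\overline{\Lambda(G)})$. With (4), this gives
$$\mathcal C(\hat f-f)\preceq6\Big[\mathcal C(\bar e)+\mathcal C\big(\overline{\mathcal N(\Psi)}\big)+\mathcal C\big(\overline{\mathcal N(\Lambda(G))}\big)+\mathcal C\big(\bar q(\Sigma)G\big)\Big].$$

*First term.* By (7), its trace and Hilbert–Schmidt norm are at most $Cr^2/N$.

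*Middle terms.* For $F\in\{\Psi,\Lambda(G)\}$ we have $m\rho_mw^2\le\|F\|_\rho^4\le10^4r^2$. Thus
$$w\le100\,NVe^{\beta t/2}.\tag{8}$$
Since $n\le m$, we have $tV\le(1+t)N/n$ and $hV\le(1+t)\sqrt N/n$. By Lemma 6, these terms have trace at most $Ce^{Ct}N/n$ and Hilbert–Schmidt norm at most $Ce^{Ct}\sqrt N/n$.

*Last term.* Its eigenvalues are $s^2\bar q(s)^2/n$, where $s$ ranges over the eigenvalues of $\Sigma$. By (5), $s\bar q^2\le4N$ and $s|\bar q|\le6$. Since $\operatorname{tr}\Sigma\le1$, the trace is at most $4N/n$ and the Hilbert–Schmidt norm is at most $12\sqrt N/n$.

This proves claims 1 and 2. For claim 3, write $\hat f=\bar\Psi+\bar\lambda^1$. By $(\ast)$ and Jensen's inequality,
$$\|\mathbb E\hat f^2\|_2\le2\big(\mathbb E\|\bar\Psi\|_4^4\big)^{1/2}+2\big(\mathbb E\|\overline{\Lambda(G)}\|_4^4\big)^{1/2}.$$
Finally, $\mathbb E\|\bar F\|_4^4\le(m/Z)^4w^2\le16w^2/N^2$, and (8) completes the proof. ∎

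## B Correctness of CrossVerify: Proof of Theorem 2

We first choose $A$ large, and then choose the constant $C$ of the theorem large in terms of $A$. Below, $C_1$ denotes absolute constants that depend on neither.

In both modes, DampedFit receives at least $m/18$ covariates, so $t\le18A\Gamma r^2/(\epsilon m)$. Either hypothesis gives $m\ge n\ge C^2\Gamma r^2/(\epsilon m)$, so the condition on $N$ in Theorem 1 holds.

**Mode (a).** Take $\mu=Q_X$ and $\varrho=dP_X/dQ_X$. Put $\delta=f_P-f_Q$ and $d_j=\hat f_j-f_Q$. Let $\mathcal C=\mathcal C(d_1)$ and $\eta=\|\mathcal C\|_{\rm HS}$.

By Assumption 3 the two noise variances cancel, and
$$\mathbb E[\hat\Delta\mid\hat f_1,\hat f_2]=\Delta-\langle\delta,d_1+d_2\rangle_{P}+\langle d_1,d_2\rangle_P-\langle d_1,d_2\rangle_Q .$$
The errors $d_1$ and $d_2$ are independent, so
$$\mathbb E\langle\delta,d_j\rangle_P^2\le\eta\|\varrho\delta\|_2^2\le\Gamma\eta\Delta,\qquad\mathbb E\langle d_1,d_2\rangle_P^2=\operatorname{tr}(\mathcal C\varrho\,\mathcal C\varrho)\le\Gamma^2\eta^2,\qquad\mathbb E\langle d_1,d_2\rangle_Q^2=\eta^2 .$$
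For a fresh sample from either distribution, claim 3 of Theorem 1 gives
$$\mathbb E\ell^2\le8+8\Gamma\|\mathbb E\hat f_1^2\|_2^2\le C_1\Gamma e^{C_1t}.$$
Since $m'\ge n/18$, it follows that
$$\mathbb E(\hat\Delta-\Delta)^2\le C_1\big(\Gamma\eta\Delta+\Gamma^2\eta^2+\Gamma e^{C_1t}/n\big).$$
Now use claim 1, with $\sqrt N/m'=\sqrt{t/m'}$ and $m\ge\Gamma n$:
$$\Gamma\eta\le C_1\big(\epsilon/A+e^{C_1t}\sqrt{\Gamma/n}\big).$$
Under hypothesis (a), $e^{C_1t}\sqrt{\Gamma/n}$ is an arbitrarily small multiple of $\epsilon$ once $C$ is large. The claimed bound follows.

**Mode (b).** The constructed samples have covariate distribution $P_X=Q_X$ and regression function $f=(f_P-f_Q)/2$. Thus $\|f\|_H\le r$ and $\|f\|_2^2=\Delta/4$.

Given $\hat f$, the statistic has mean $\Delta+4\langle f,\hat f-f\rangle$ and variance at most $16\|\hat f\|_2^2/n'$. Claims 1 and 2 of Theorem 1 give
$$\mathbb E(\hat\Delta-\Delta)^2\le C_1\Big[\Delta\Big(\frac\epsilon A+\frac{e^{C_1t}\sqrt N}n\Big)+\frac{\Delta+\epsilon}n+\frac{e^{C_1t}N}{n^2}\Big].$$
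Here $\sqrt N=\sqrt A\,r\epsilon^{-1/2}$. Under hypothesis (b), both $e^{C_1t}\sqrt N/n$ and $1/n$ are arbitrarily small multiples of $\epsilon$. The claimed bound follows.

**Testing.** If $\Delta\le\epsilon$ or $\Delta>5\epsilon$, Markov's inequality bounds the error probability by
$$\frac{\epsilon(\Delta+\epsilon)}{10(\Delta-3\epsilon)^2}\le0.15 .\qquad∎$$

## C The Exponential Is Necessary: Proofs of Theorem 3 and Corollary 4

For $|\nu|\le1/2$ we use two label laws with mean $\nu$.

- The law $\mathsf B_\nu$ is supported on $\{\pm1\}$.
- The law $\mathsf T_\nu$ puts mass $(1/2+\nu^2\pm\nu)/2$ on $\pm1$ and mass $1/2-\nu^2$ on $0$. Its variance is $1/2$ for every $\nu$.

Instances with labels $\mathsf T$ therefore satisfy Assumption 3.

**Proposition 8.** *Let $D\ge50$, $\ \epsilon\le1/24$, $\ a=\sqrt{6\epsilon}$ and $m\ge n$. Consider all instances on $[D]$ with $P_X=Q_X$ and $|f_P|,|f_Q|\le a$. A test with $m$ survey samples, $n$ trusted samples and error probability at most $0.27$ requires*
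$$n\ge c\min\big(\epsilon^{-2},\sqrt D/\epsilon\big)\,e^{cD/m}\ \text{ for labels }\mathsf T,\qquad n\ge c\,(\sqrt D/\epsilon)\,e^{cD/m}\ \text{ for labels }\mathsf B .$$

*Proof.* Let $s_1,\dots,s_D$ be independent uniform signs.

*Step 1: The prefactors.* This is the usual second-moment argument [20]. Take uniform covariates and $f_Q=0$. Compare $f_P=0$ with $f_P(i)=as_i$, for which $\Delta=6\epsilon$. The survey has the same law in both cases. Direct calculation gives
$$\sum_y\frac{\mathsf B_\nu\mathsf B_{\nu'}}{\mathsf B_0}=1+\nu\nu',\qquad\sum_y\frac{\mathsf T_\nu\mathsf T_{\nu'}}{\mathsf T_0}=1+2\nu\nu'+4\nu^2\nu'^2 .$$
Let $\bar s$ be the mean of $D$ uniform signs. For the two label laws, $1+\chi^2$ equals, respectively,
$$\mathbb E(1+a^2\bar s)^n\le e^{n^2a^4/(2D)},\qquad\mathbb E(1+2a^2\bar s+4a^4)^n\le e^{4na^4+2n^2a^4/D}.$$
A successful test needs $\chi^2\ge c$. This gives both prefactors for every $m$.

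Put $k=\lfloor D/(1.6\cdot10^7m)\rfloor$. If $k=0$, we are done. Assume that $k\ge1$.

*Step 2: Moment matching.* Take nodes $z_0=1$ and $z_j=1000j^2$ for $1\le j\le k$. Let $w_j=\prod_{i\ne j}z_i/(z_i-z_j)$. Lagrange interpolation at zero gives
$$\sum_jw_j=1,\qquad\sum_jw_jz_j^l=0\quad(1\le l\le k).\tag{9}$$
We have $w_0\ge1$. For $j\ge1$,
$$|w_j|=\frac1{z_j-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{z_j-1}.$$
Hence $\sum_{j\ge1}|w_j|\le1/300$, $\ \sum_j|w_j|\le1.01$ and $\sum_j|w_j|z_j\le4k$.

*Step 3: The two priors.* Independently for each cell $i\in[D]$, choose index $j$ with probability $|w_j|/(2z_j)$. The cell then has weight $b_i=z_j/D$ and type $\operatorname{sign}(w_j)$. With the remaining probability, $b_i=0$. Let $P_X=Q_X$ be proportional to $b$.

Under $H_0$, call the negative cells *altered*. Under $H_1$, call the positive cells altered. The regression functions are as follows.

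- For labels $\mathsf T$, put $f_Q(i)=as_i/2$. Put $f_P(i)=-f_Q(i)$ on altered cells and $f_P(i)=f_Q(i)$ elsewhere.
- For labels $\mathsf B$, put $f_Q=0$. Put $f_P(i)=as_i$ on altered cells and $f_P(i)=0$ elsewhere.

In both cases, $\Delta$ is $6\epsilon$ times the probability of the altered cells.

Let $B_\pm$ be the total weights of the two types. Then $\mathbb EB_-\le1/600$, and $DB_+$ stochastically dominates a $\mathrm{Binomial}(D,1/2)$ variable. So $B_+\ge1/4$ and $B_-<1/20$, except with probability at most $e^{-D/8}+1/30\le0.036$. On this event, $\Delta<\epsilon$ under $H_0$ and $\Delta>5\epsilon$ under $H_1$.

*Step 4: Poissonization.* Let cell $i$ produce $\mathrm{Poi}(400nb_i)$ trusted samples and, independently, $\mathrm{Poi}(400mb_i)$ survey samples. On the event above, Chebyshev's inequality shows that the totals reach $n$ and $m$ except with probability at most $0.022$. Given the instance and the totals, the randomly ordered samples are independent draws from $P$ and $Q$.

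The test thus distinguishes the two Poisson experiments with error below $1/3$ under each hypothesis. Their total variation distance is at least $1/3$. Write
$$\mathrm H^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad\mathrm{LC}(p,q)=\sum\frac{(p-q)^2}{p+q}.$$
Recall that $\mathrm{TV}^2\le\mathrm H^2\le\mathrm{LC}\le2\mathrm H^2$, and that $\mathrm H^2$ is subadditive over products. The cells are independent, so their laws $\Pi_0,\Pi_1$ under the two hypotheses satisfy
$$D\cdot\mathrm{LC}(\Pi_0,\Pi_1)\ge1/9.\tag{10}$$

*Step 5: One cell.* Let $\pi^\pm_{u,v}$ be the probability that a cell has type $\pm$ and produces $u$ trusted and $v$ survey samples. Given these counts, let $Y_{u,v}$ and $Y'_{u,v}$ be the label laws of an unaltered and an altered cell, averaged over $s_i$.

For $(u,v)\ne(0,0)$, the two hypotheses give the measures $\pi^+Y+\pi^-Y'$ and $\pi^+Y'+\pi^-Y$. They agree at $(0,0)$. Hence
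$$\mathrm{LC}(\Pi_0,\Pi_1)\le\sum_{u,v}|\pi^+_{u,v}-\pi^-_{u,v}|\ \mathrm{LC}(Y_{u,v},Y'_{u,v}).\tag{11}$$

For labels $\mathsf T$,
$$Y\pm Y'=\tfrac12\big(\mathsf T_{a/2}^{\otimes u}\pm\mathsf T_{-a/2}^{\otimes u}\big)\otimes\big(\mathsf T_{a/2}^{\otimes v}\pm\mathsf T_{-a/2}^{\otimes v}\big).$$
We have $\mathrm{LC}(\mathsf T_{a/2},\mathsf T_{-a/2})\le a^2$, so the $u$-fold products have divergence at most $2ua^2$. Therefore $\mathrm{LC}(Y,Y')\le2a^4uv$.

For labels $\mathsf B$, we have $\mathrm{LC}(Y,Y')\le\min(2,\chi^2(Y'\|Y))$, where
$$\chi^2(Y'\|Y)=\tfrac12\big[(1+a^2)^u+(1-a^2)^u\big]-1\le\cosh(ua^2)-1 .$$
The divergence vanishes for $u\le1$. Treating $ua^2\le1$ and $ua^2>1$ separately gives $\mathrm{LC}(Y,Y')\le4a^4u(u-1)$.

*Step 6: Cancellation.* Put $\lambda=400n/D$, $\ \lambda'=400m/D$ and $\tau=\lambda+\lambda'$. By the choice of $k$, we have $\tau z_j\le k/20$ for all $j$, and $\lambda'\le1$. Writing $\mathrm{Poi}(l;z)=e^{-z}z^l/l!$,
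$$\pi^+_{u,v}-\pi^-_{u,v}=\sum_j\frac{w_j}{2z_j}\,\mathrm{Poi}(u;\lambda z_j)\,\mathrm{Poi}(v;\lambda'z_j).$$
Given their sum, the two Poisson counts have a law that does not depend on $j$. Shifting the indices therefore gives
$$\sum_{u,v}uv\,|\pi^+-\pi^-|=\frac{\lambda\lambda'}2E,\qquad\sum_{u,v}u(u-1)\,|\pi^+-\pi^-|=\frac{\lambda^2}2E,$$
where $E=\sum_{l\ge0}\big|\sum_jw_jz_j\,\mathrm{Poi}(l;\tau z_j)\big|$.

Expand $\mathrm{Poi}(l;z)=\sum_{i\ge l}(-1)^{i-l}\binom il z^i/i!$. By (9), all terms with $i<k$ cancel. Thus
$$E\le\sum_j|w_j|z_j\sum_{i\ge k}\frac{(2\tau z_j)^i}{i!}\le4k\sum_{i\ge k}(e/10)^i\le8k\,3^{-k}\le8\cdot2^{-k}.$$
Combining this with (10) and (11), we obtain
$$c\le\epsilon^2n\,2^{-k}\ \text{ for labels }\mathsf T,\qquad c\le\frac{\epsilon^2n^2}D\,2^{-k}\ \text{ for labels }\mathsf B .$$
Since $k\ge cD/m$, the proposition follows. ∎

**Proof of Theorem 3.** The unit ball of the stated kernel is $\{f:\sum_xf(x)^2\le r^2\}$. It contains the functions of Proposition 8 for $D=\lfloor r^2/(6\epsilon)\rfloor\ge50$. This proves (b), and it proves (a) for $\Gamma=1$.

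For general $\Gamma$, add a point $\star$ where both regression functions vanish and the label law is $\mathsf T_0$. Replace each survey sample by a sample at $\star$ with probability $1-1/\Gamma$. Assumptions 1–3 hold, and $\Delta$ is unchanged. By Markov's inequality, $m$ samples of the new survey can be simulated from $\lceil100m/\Gamma\rceil$ samples of the original one, except with probability $0.01$. This number lies between $n$ and $101m/\Gamma$, so Proposition 8 applies. ∎

**Proof of Corollary 4.** The upper bound is Theorem 2(a) with $r^2=d$.

For the lower bound, let $D$ be the largest power of two that is at most $d$. Identify $[D]$ with the rows of a $D\times D$ Hadamard matrix, padded with zeros, and let $\star=0$. Every $f:[D]\to[-1,1]$ is then linear, with $\|\theta\|_2^2=\frac1D\sum_if(i)^2\le1$. Proposition 8 first gives $m\ge n\ge c/\epsilon$.

Now take the instances with labels $\mathsf T$ at tolerance $1/24$. In both distributions, replace each sample by a sample at $\star$ with probability $1-24\epsilon$. This multiplies $\Delta$ by $24\epsilon$ and preserves Assumption 3. An $(m,n)$-tester at tolerance $\epsilon$ thus gives a test at tolerance $1/24$, with sample sizes $\lceil2400\epsilon m\rceil$ and $\lceil2400\epsilon n\rceil$ and error at most $0.27$.

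Since $m\ge n\ge c/\epsilon$, these sizes are $O(\epsilon m)$ and $O(\epsilon n)$. Proposition 8 yields $\epsilon n\ge c\,e^{cd/(\epsilon m)}$. ∎
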